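# The Optimal Trade-Off Between Number and Dimension of Random Projections in One-Round Regression Ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** A large regression can be split into $K$ small ones by projecting the variables $K$ times onto $d$ random directions and combining the separate fits. We determine how far the number of projections can make up for their dimension. We consider fixed design, independent Gaussian projections, and all rules that combine the projections linearly with coefficients computed from the $K$ sets of normal equations. For noiseless data, when the trace of the Gram matrix and the norm of the coefficient vector are at most one, the minimax error is of order $1/\{(d+\log K)\log^2K\}$ for all $d\ge1$ and $K\ge2$. Plain averaging stays at order $1/d$. We also obtain the noiseless minimax rates under polynomial eigenvalue decay for signals of any smoothness, and from them the rate-optimal division of a computing budget. The upper bounds are attained by a weighted and extrapolated average. The lower bounds come from an inequality that holds for every design: for a noiseless signal orthogonal to the leading $218(d+\lceil\log K\rceil)$ principal components, no rule has less than half the error of $\lceil\log K\rceil$ conjugate gradient steps.

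## 1 Introduction

Consider a linear model $Y=X\beta+\varepsilon$ with a fixed design matrix $X\in\mathbb R^{n\times p}$ and Gram matrix $\Sigma=X'X$. When $p$ is large, one can draw a random matrix $\phi\in\mathbb R^{p\times d}$ with $d\ll p$ and regress $Y$ on the $d$ columns of $X\phi$. This compressed least squares estimator was analysed by Maillard and Munos (2009). Kabán (2014) showed that for Gaussian $\phi$ its mean squared error is at most $\sigma^2d+2\operatorname{trace}(\Sigma)\|\beta\|^2/d$, where $\sigma^2$ is the noise variance.

Thanei, Heinze and Meinshausen (2017) studied the average of $K$ such estimators. The fits can be computed on $K$ machines in one round, and averaging squares the shrinkage factors in the bias. They ended with the choice between many small projections and one large one, and left it open.

Later work has described the plain average in detail. It behaves like ridge regression with about $d$ degrees of freedom (Jacot et al., 2020; Patil and LeJeune, 2024; see LeJeune et al., 2020, for subsets of variables). Using deterministic approximations of the risk, Ruben et al. (2024) showed that an equally weighted ensemble of random feature ridge regressions does not beat one optimally tuned model with the same total number of features. Unequal weights have been used for Bayesian model averaging (Guhaniyogi and Dunson, 2015). In row-wise sketching, bias has been reduced by determinantal weights (Dereziński and Mahoney, 2019), by modified penalties (Dereziński et al., 2020; Romanov et al., 2025) and by functional estimation methods (Liu and Schäfer, 2026). These results concern particular ways of combining fits. They do not say what the best way achieves, or whether enough machines could make $d$ much smaller than the effective dimension of the problem.

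We answer this for all rules that combine independent Gaussian projections linearly, using only the normal equations of the separate regressions. For noiseless data with $\operatorname{trace}(\Sigma)\le1$ and $\|\beta\|\le1$, and for $K\ge2$, the worst-case errors have the following orders:

$$
\underbrace{\frac1d}_{\text{plain average}}\qquad\qquad
\underbrace{\frac1{(d+\log K)\log^2K}}_{\text{best combination}}\qquad\qquad
\underbrace{\frac1{Kd}}_{\text{one projection of dimension }Kd}
$$

Plain averaging is thus suboptimal by an unbounded factor, but no rule gains more than a power of $\log K$. The reason is that $K$ parallel fits can imitate a polynomial in $\Sigma$ of degree proportional to $\log K$ on the small eigenvalues, and no more. Our main result, Theorem 4, gives the minimax rate for all polynomial eigenvalue decays and all degrees of smoothness of $\beta$. It shows exactly when many small projections have a better rate than one large projection of equal cost.

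Several ingredients have precedents. Our weights adapt determinantal averaging, and extrapolation in the ridge penalty was studied by Bach (2021). The rational filter is of the classical Chebyshev type (Borwein and Erdélyi, 1995), and the lower bound for polynomial filters goes back to Nemirovsky (1992). We bound a conditional expectation by finding a substitute of small norm, in the spirit of Sohn and Wein (2025). The substitute is a U-statistic related to the cycle estimators of Kong and Valiant (2017). A logarithmic return on parallel work is also known for boosting, in a different model (Karbasi and Larsen, 2024; da Cunha et al., 2024). The main new step is the reduction of arbitrary ensembles to polynomial filters.

Section 2 defines the class of estimators and gives the lower bounds. Section 3 constructs an estimator that attains them and derives the minimax rates. Section 4 discusses the scope of the results. All proofs are in the Appendix.

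## 2 Theoretical Results

The projections $\phi_1,\dots,\phi_K\in\mathbb R^{p\times d}$ are independent with i.i.d. $\mathcal N(0,1)$ entries. The noise is independent of them, with mean zero and covariance $\sigma^2I$. By rotation invariance we may take $\Sigma=\operatorname{diag}(\lambda_1,\dots,\lambda_p)$ with $\lambda_1\ge\dots\ge\lambda_p$. We measure the error by

$$\operatorname{MSE}(\hat\beta)=\mathbb E\|X\beta-X\hat\beta\|^2,$$

with the expectation over projections and noise. The $k$-th compressed regression has normal equations $W_k\gamma=v_k$, where

$$W_k=\phi_k'\Sigma\phi_k,\qquad v_k=\phi_k'X'Y .$$

**Definition 1.** An *ensemble estimator* has the form $\hat\beta=\sum_{k=1}^K\phi_k\gamma_k$, where $(\gamma_1,\dots,\gamma_K)$ is any measurable function of $(W_k,v_k)_{k\le K}$, of $\|Y\|^2$ and of an independent random variable.

Each machine may therefore run least squares, ridge regression, the lasso or principal component regression on its compressed variables. The results may be selected, averaged or given weights of either sign, and each weight may depend on the reports of all machines.

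Let $\mathcal K_m=\operatorname{span}\{\Sigma\beta,\dots,\Sigma^m\beta\}$ and

$$\operatorname{CG}_m=\min_{z\in\mathcal K_m}\|X\beta-Xz\|^2 .$$

This is the error after $m$ conjugate gradient steps, started at zero, on the noiseless normal equations $\Sigma z=\Sigma\beta$.

**Theorem 1.** *Let $\sigma=0$, $m\ge1$ and $p\ge218(d+m)$. Assume that $\beta_i=0$ for $i\le218(d+m)$. Then every ensemble estimator, even one whose rule is chosen with knowledge of $X$ and $\beta$, satisfies*

$$\operatorname{MSE}(\hat\beta)\ \ge\ \frac{\operatorname{CG}_m}{1+9^{-m}K}. \tag{1}$$

*Proof.* See Appendix.

There is no condition on the eigenvalues. For $K\ge2$ and $m=\lceil\log K\rceil$ the denominator is at most 2. To improve substantially on $m$ sequential steps, an ensemble needs exponentially many machines.

The bound also covers nonlinear learners with unlimited data. Let $x\sim\mathcal N(0,\Sigma)$ and $y=\beta'x$, and let machine $k$ know the joint law of $(\phi_k'x,y)$. Consider a predictor $\sum_kf_k(\phi_k'x)$ with square-integrable $f_k$ chosen from these laws. Its orthogonal projection onto the linear functions of $x$ has no larger error and is an ensemble estimator, so (1) applies.

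Definition 1 does not let the rule inspect the entries of $\phi_k$. The next result shows that, in the worst case over high-dimensional designs, this restriction and the choice of Gaussian entries make no difference.

**Theorem 2.** *Fix $d$, $K$, a positive diagonal $\ell\times\ell$ matrix $\Lambda$ and $\theta\in\mathbb R^\ell$, and let $\sigma=0$. Let $\mathcal E$ be the infimum of the MSE of Gaussian ensemble estimators for $X=\Lambda^{1/2}$ and $\beta=\theta$. For each $p$, let $\Phi=(\phi_1,\dots,\phi_K)$ have any distribution not depending on the data, such that $\Phi'\Phi/p\to I$ in probability as $p\to\infty$. Let $\hat\beta\in\mathbb R^p$ be any measurable function of $\Phi$, $Y$ and $(W_k,v_k)_{k\le K}$. Then*

$$\liminf_{p\to\infty}\ \sup_U\ \operatorname{MSE}(\hat\beta)\ \ge\ \mathcal E,$$

*where $U$ ranges over $p\times\ell$ matrices with orthonormal columns, $X=\Lambda^{1/2}U'$ and $\beta=U\theta$.*

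*Proof.* See Appendix.

After rescaling, the condition on $\Phi$ holds for random signs, for independent subsampled randomized Hadamard transforms and for disjoint subsets of the variables.

## 3 Extrapolated Compressed Least Squares

We now construct an ensemble estimator whose gain matches Theorem 1. The first step uses weights to reproduce ridge regression at a penalty $\kappa$ that $d$ dimensions can support. The second combines several such estimates to reach the smaller penalty $\kappa/m^2$. Write

$$\operatorname{df}(\kappa)=\sum_i\frac{\lambda_i}{\lambda_i+\kappa},\qquad B_\kappa=\sum_i\beta_i^2\lambda_i\frac{\kappa}{\lambda_i+\kappa}.$$

We use one of two weighting schemes. In scheme (A), $Z/\kappa$ has a Gamma distribution with shape $d+1$ and scale 1, and

$$w_k=\mathbb E_Z\det(I+W_k/Z),\qquad \tilde\beta_k=\frac1{w_k}\mathbb E_Z\big[\det(I+W_k/Z)\,\phi_k(W_k+ZI)^{-1}v_k\big].$$

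Both can be computed from one eigendecomposition of $W_k$. Scheme (B) is needed only when $K$ is exponentially large in $d$. It uses the first column $\phi_ke_1$ alone:

$$w_k=\exp\{-(W_k)_{11}/(2\kappa)\},\qquad\tilde\beta_k=\phi_ke_1\,(v_k)_1/\kappa .$$

In both schemes, put $\check\beta(\kappa)=\sum_kw_k\tilde\beta_k\big/\sum_kw_k$.

For the second step, fix integers $q,m\ge1$. Let $N=qm$, $a_j=\sqrt\kappa\,(1+j/N)$ and $\kappa_j=a_j^2$ for $j\le N$. Split $\{1,\dots,N\}$ into $q$ consecutive groups $G_l$ of size $m$, and set

$$\Theta_l(u)=2\sum_{j\in G_l}\arctan(u/a_j),\qquad \psi(\lambda)=\prod_{l=1}^q\frac{\sin\Theta_l(\sqrt\lambda)}{\Theta_l'(0)\sqrt\lambda}=\sum_{j=1}^Nc_j\frac{\kappa_j}{\lambda+\kappa_j}. \tag{2}$$

The last equality, justified in Lemma 5, defines the coefficients $c_j$. For example, $q=1$ and $m=2$ give $(c_1,c_2)=(4,-3)$.

**Definition 2.** The *extrapolated compressed least squares estimator* is $\hat\beta=\sum_{j=1}^Nc_j\check\beta(\kappa_j)$.

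All $N$ terms use the same $K$ projections, so this is an ensemble estimator.

**Theorem 3.** *For each $q$ there is a constant $C\ge12$, depending only on $q$, with the following property. Assume either*

*(A) $\operatorname{df}(\kappa)\le d/12$ and $d\ge Cm$, or*

*(B) $\log\det(I+\Sigma/\kappa)\le m$,*

*and use the corresponding scheme. Put $\kappa'=\kappa/m^2$. Then for all $\beta$, $\sigma$ and $K$,*

$$\operatorname{MSE}(\hat\beta)\le C\sum_i\beta_i^2\lambda_i\Big(\frac{\kappa'}{\lambda_i+\kappa'}\Big)^q+C\sigma^2\sum_i\Big(\frac{\lambda_i}{\lambda_i+\kappa'}\Big)^2+\delta\,(B_\kappa+\sigma^2d), \tag{3}$$

*where $\delta=C^m/K+2^{-d}$ in case (A) and $\delta=C^m/K$ in case (B).*

*Proof.* See Appendix.

For $q=2$, the first two terms are $C$ times the MSE of ridge regression with penalty $\kappa/m^2$. The factor $C^m/K$ is small when $m$ is a small multiple of $\log K$.

We now turn to the minimax rates. For $\alpha>1$, let $\mathcal D_\alpha$ consist of all designs, of any size, with $\lambda_i\le i^{-\alpha}$. Let $\mathcal D_1$ consist of all designs with $\operatorname{trace}(\Sigma)\le1$. A signal has *smoothness* $s\ge0$ if $\beta=\Sigma^s\theta$ with $\|\theta\|\le1$. Let $\mathcal R(d,K)$ be the infimum, over ensemble estimators, of the supremum of the noiseless MSE over these designs and signals. The symbols $\asymp$ and $\lesssim$ hide constants that depend only on $\alpha$ and $s$, and in Corollary 2 also on $\nu$.

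**Theorem 4.** *For all $\alpha\ge1$, $s\ge0$ and $d,K\ge1$,*

$$\mathcal R(d,K)\ \asymp\ \frac1{Kd^\alpha}+\frac1{\{(d+L)^\alpha L^2\}^{1+2s}},\qquad L=\log\big(e+Kd^{-2\alpha s}\big). \tag{4}$$

*The rate is attained by the estimator of Definition 2.*

*Proof.* See Appendix.

There are two regimes. Up to $K=d^{2\alpha s}$, the error falls like $1/K$. This is the regime in which averaging removes variance from the fit of a smooth signal. Beyond that point further machines still help, but only through a power of a logarithm. By Theorem 2, the lower bound in (4) extends to the wider class of rules and projections described there.

For $\alpha=1$ and $s=0$ we obtain the rate stated in the introduction. In this class the plain average has error at least $1/(8d)$ for every $K$: take $\Sigma=I_{2d}/(2d)$ and $\|\beta\|=1$, so that its mean is $\beta/2$.

**Corollary 1.** *Let $s=0$ and $0<\sigma\le1$, and extend the supremum to Gaussian noise of every variance at most $\sigma^2$. The minimax MSE of ensemble estimators is then of order*

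$$\sigma^{2\alpha/(\alpha+1)}+\frac1{(d+L)^\alpha L^2},\qquad L=\log(e+K).$$

The first term is the minimax rate without any compression, which a single projection attains at dimension $d_*\asymp\sigma^{-2/(\alpha+1)}$. An ensemble can attain it if and only if $d+L\gtrsim d_*/L^{2/\alpha}$.

Finally, suppose that one fit of dimension $d$ costs $d^\nu$. The case $\nu=1$ counts compressed variables, and $\nu=2$ corresponds to forming $W_k$ from $X\phi_k$.

**Corollary 2.** *For $\nu\ge1$ and a budget $\mathcal B\ge1$,*

$$\min_{Kd^\nu\le\mathcal B}\mathcal R(d,K)\asymp\mathcal B^{-\zeta},\qquad \zeta=\max\Big\{\frac\alpha\nu,\ \frac{\alpha(1+2s)}{\nu+2\alpha s}\Big\}.$$

*A single projection is rate optimal if $s=0$ or $\nu\le\alpha$. Otherwise it is not, and the optimal rate is attained with $K\asymp d^{2\alpha s}$.*

*Proofs.* See Appendix.

## 4 Discussion

We determined, up to constants, the best error that separately fitted compressed regressions can reach in one round over the usual eigenvalue and smoothness classes. Signed combinations improve on plain averaging, and conjugate gradients describe the limit of this improvement. In the noiseless problem, many small projections beat one large projection in rate exactly when the signal is smooth and the cost exponent exceeds the decay exponent.

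The lower bounds assume that only normal equations are reported. They do not cover methods such as LOCO (McWilliams et al., 2014), which exchange compressed data, or stacking with a second pass over the data. They also exclude overlapping projections, from which a larger Gram matrix could be assembled. The constants are not optimized, and we make no claim about the size of the gain for moderate $K$. The rates with noise for $s>0$, and the trade-off with several rounds, remain open.

## 5 Appendix

We write $r^{\underline k}=r(r-1)\cdots(r-k+1)$. For a single projection $\phi$, let $g_i\in\mathbb R^d$ be its $i$-th row. In lower bounds we may assume that the MSE is finite.

### Theorem 1

Let $\sigma=0$ and $b=\Sigma\beta$, so that $W=\sum_i\lambda_ig_ig_i'$ and $v=\sum_ib_ig_i$. For positive semidefinite $A\in\mathbb R^{d\times d}$ and $\xi\in\mathbb R^d$, let $\mathbb E_{A,\xi}$ denote expectation after reweighting the law of $\phi$ in proportion to $\exp\{-\frac12\operatorname{trace}(AW)+\xi'v\}$. Under the reweighted law the rows are independent, with

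$$g_i\sim\mathcal N\big(b_iR(\lambda_i)\xi,\ R(\lambda_i)\big),\qquad R(\lambda)=(I+\lambda A)^{-1}. \tag{5}$$

Call an $\mathbb R^d$-valued polynomial $u=u(\phi)$ a *surrogate* for $a\in\mathbb R^p$ if

$$\mathbb E_{A,\xi}\,u=\sum_ja_jb_jR(\lambda_j)\xi\quad\text{for all }A,\xi .$$

The right side equals $\mathbb E_{A,\xi}\,\phi'a$. By uniqueness of Laplace transforms, a surrogate satisfies

$$\mathbb E[u\mid W,v]=\mathbb E[\phi'a\mid W,v]. \tag{6}$$

For a set $J$ of indices, define $\mathcal K^J_m$ and $\operatorname{CG}^J_m$ by replacing $\beta$ with its restriction to $J$.

**Lemma 1.** *Let $B$ be a set of $r\ge2d+1$ indices on which $\beta_i=0$ and $\lambda_i\ge\rho>0$. For an ensemble estimator, put $V=\mathbb E\sum_{i\in B}\lambda_i\hat\beta_i^2$.*

*(i) If $a$ vanishes on $B$ and has a surrogate $u$ that does not involve the rows in $B$, then*

$$(a'\mathbb E\hat\beta)^2\le\frac{KV\,\mathbb E\|u\|^2}{\rho d}.$$

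*(ii) Let $J$ be disjoint from $B$, with $\lambda_j\le\rho$ on $J$. Suppose every unit vector supported on $J$ and orthogonal to $\mathcal K^J_m$ has such a surrogate with $\mathbb E\|u\|^2\le\Gamma d$. Then $\operatorname{MSE}(\hat\beta)\ge\operatorname{CG}^J_m/(1+\Gamma K)$.*

*Proof.* (i) Let $W_k^B$ be the contribution of the rows in $B$ to $W_k$. Changing the sign of all these rows in one $\phi_k$ changes neither the joint law nor any of the normal equations. Averaging over independent sign changes gives

$$V=\sum_k\mathbb E\,\gamma_k'W_k^B\gamma_k .$$

The inverse Wishart mean gives $\mathbb E(W_k^B)^{-1}\preceq I/\{\rho(r-d-1)\}\preceq I/(\rho d)$. Put $u_k=u(\phi_k)$, which is independent of $W_k^B$. The Cauchy–Schwarz inequality yields

$$\Big(\sum_k\mathbb E|\gamma_k'u_k|\Big)^2\le V\sum_k\mathbb E\,u_k'(W_k^B)^{-1}u_k\le\frac{KV\,\mathbb E\|u\|^2}{\rho d}.$$

The same argument shows that $\gamma_k'\phi_k'a$ is integrable. Now $\gamma_k$ is a function of $(W_k,v_k)$ and of variables independent of $\phi_k$. Hence (6) gives $a'\mathbb E\hat\beta=\sum_k\mathbb E\,\gamma_k'u_k$, which proves (i).

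(ii) Let $\mu$ be the restriction of $\mathbb E\hat\beta$ to $J$, and let $D=\sum_{j\in J}\lambda_j(\mu_j-\beta_j)^2$. Jensen's inequality gives $\operatorname{MSE}\ge D+V$. By (i), some $z\in\mathcal K_m^J$ has $\|\mu-z\|^2\le\Gamma KV/\rho$, and therefore $\|X(\mu-z)\|^2\le\Gamma KV$. Thus

$$\operatorname{CG}^J_m\le\big(\sqrt D+\sqrt{\Gamma KV}\big)^2\le(1+\Gamma K)(D+V).\qquad\square$$

Put $H_i=I-g_ig_i'$. For a set $S$ of $k$ indices, let $T_S$ be the sum of the products $H_{i_1}\cdots H_{i_k}$ over all $k!$ orderings of $S$.

**Lemma 2.** *Let $I_0$ be a set of $r\ge109(d+k)$ indices, with $k\ge1$. For $S\subset I_0$ of size $k$, let $y_S\sim\mathcal N(0,t_SI)$ with $t_S\le1$. Assume that the family $(y_S)$ is independent of the rows in $I_0$. Then*

$$\mathbb E\Big\|\frac1{r^{\underline k}}\sum_ST_Sy_S\Big\|^2\le9^{-k}d .$$

*Proof.* The $H_i$ are independent and centred, so terms with different $S$ are orthogonal. Moreover $\mathbb E\|T_Sy_S\|^2\le\mathbb E\|T_S\|_F^2$, and

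$$\mathbb E\|T_S\|_F^2=k!\sum_\pi\mathbb E\operatorname{trace}(H_1\cdots H_kH_{\pi(k)}\cdots H_{\pi(1)}),$$

where $\pi$ ranges over permutations. Each $H_i$ occurs twice, so only the covariance of its entries matters. This covariance is that of $H=(Z+Z')/\sqrt2$, where $Z$ is a standard Gaussian $d\times d$ matrix.

The terms of the sum are thus distinct pairings in the Wick expansion of $\mathbb E\operatorname{trace}H^{2k}$, all of whose terms are nonnegative. We have $\mathbb P(\|Z\|>2\sqrt d+t)\le e^{-t^2/2}$ (Davidson and Szarek, 2001). It follows that

$$\mathbb E\operatorname{trace}H^{2k}\le d\,2^k\big(2\sqrt d+\sqrt{2k}\big)^{2k}\le d\,\{12(d+k)\}^k .$$

Summing over the $\binom rk$ sets gives the bound $d\{12(d+k)\}^k/r^{\underline k}$. Finally, $r-k\ge108(d+k)$. $\square$

*Proof of Theorem 1.* Let $r=109(d+m)$ and $\rho=\lambda_{2r}$. If $\rho=0$, then $X\beta=0$ and there is nothing to prove. Otherwise take

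$$I_0=\{1,\dots,r\},\qquad B=\{r+1,\dots,2r\},\qquad J=\{2r+1,\dots,p\}.$$

Let $a$ be a unit vector supported on $J$ and orthogonal to $\mathcal K_m$. This means that

$$\sum_ja_jb_j\lambda_j^k=0\qquad(0\le k<m). \tag{7}$$

For $S\subset I_0$ of size $m$, define

$$y_S=\sum_{j\in J}a_j\prod_{i\in S}\Big(1-\frac{\lambda_j}{\lambda_i}\Big)g_j,\qquad u=\frac1{r^{\underline m}}\sum_ST_Sy_S .$$

Each product lies in $[0,1]$, so Lemma 2 gives $\mathbb E\|u\|^2\le9^{-m}d$.

We check that $u$ is a surrogate for $a$. Since $b_i=0$ on $I_0$, (5) gives $\mathbb E_{A,\xi}H_i=\lambda_iAR(\lambda_i)$. These matrices commute, and so

$$\mathbb E_{A,\xi}\frac{T_Sy_S}{m!}=\sum_ja_jb_j\prod_{i\in S}\big\{(\lambda_i-\lambda_j)AR(\lambda_i)\big\}R(\lambda_j)\xi .$$

For $z\ge0$, the function

$$\lambda\mapsto\frac1{1+\lambda z}\Big(1-\prod_{i\in S}\frac{(\lambda_i-\lambda)z}{1+\lambda_iz}\Big)$$

is a polynomial of degree less than $m$. Indeed, it equals 1 if $z=0$, and otherwise the bracket vanishes at $\lambda=-1/z$. Apply this to each eigenvalue $z$ of $A$ and use (7). The expectation above then equals $\sum_ja_jb_jR(\lambda_j)\xi$. Averaging over $S$ shows that $u$ is a surrogate, and Lemma 1(ii) gives (1). $\square$

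### Theorem 2

*Proof.* Draw $U$ uniformly, condition on $\Phi$ of full rank, and put $G=U'\Phi$. The normal equations depend on $U$ only through $G$.

Write $\hat\beta=\Phi\gamma+\beta^\perp$ with $\Phi'\beta^\perp=0$. The reflection that fixes the columns of $\Phi$ and negates their orthogonal complement preserves the law of $U$. It leaves $G$ unchanged and changes the sign of $U'\beta^\perp$. The average MSE is therefore at least $\mathbb E\mathcal L$, where

$$\mathcal L=\|\Lambda^{1/2}(G\gamma-\theta)\|^2 .$$

For large $p$, the formula for a corner of a uniformly distributed orthogonal matrix (Eaton, 1989, Chapter 7) shows that $G$ has conditional density proportional to

$$\det\big(I-G(\Phi'\Phi)^{-1}G'\big)^{(p-\ell-Kd-1)/2}$$

on the set where the matrix is positive definite. As $\Phi'\Phi/p\to I$, this function converges locally uniformly to $e^{-\|G\|_F^2/2}$ and is eventually bounded by $e^{-\|G\|_F^2/4}$. The normalized densities thus converge locally uniformly to the standard Gaussian density.

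Fix $t$ and let $\Omega=\{\sum_k\operatorname{trace}W_k\le t\}$. This is a bounded set of matrices $G$. With probability tending to one over $\Phi$, the conditional density on $\Omega$ is at least $1-o(1)$ times the Gaussian density.

For fixed $\Phi$, the rule that uses $\gamma$ on $\Omega$ and zero elsewhere defines an ensemble estimator in the Gaussian model. In that model,

$$\mathbb E[\mathcal L\,1_\Omega]\ge\mathcal E-\|\Lambda^{1/2}\theta\|^2\,\mathbb P(\Omega^c).$$

Let $p\to\infty$ and then $t\to\infty$. $\square$

### Theorem 3

Here $C_0$ denotes absolute constants. We start with a standard type of bound for self-normalized averages (compare Agapiou et al., 2017).

**Lemma 3.** *Let $(w_k,Z_k)$ be i.i.d. with $w>0$, $\mathbb Ew=1$, $\mathbb EwZ=0$ and $\mathbb Ew^2\le M$. Then*

$$\mathbb E\Big\|\frac{\sum_kw_kZ_k}{\sum_kw_k}\Big\|^2\le\frac{C_0M^2}K\,\mathbb E(1+w^2)\|Z\|^2 .$$

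*Proof.* The event $\sum_kw_k\ge K/2$ contributes at most $4\mathbb E[w^2\|Z\|^2]/K$. On its complement, bound the squared norm by $\sum_k\|Z_k\|^2$. This contributes at most

$$K\,\mathbb E\|Z\|^2\ \mathbb P\Big(\sum_{k\ge2}w_k<K/2\Big).$$

A sum of independent nonnegative variables $w_k$ falls $t$ below its mean with probability at most $\exp\{-t^2/(2\sum_k\mathbb Ew_k^2)\}$ (Maurer, 2003). For $K\ge4$, the probability above is thus at most $e^{-K/(32M)}\le C_0M^2/K^2$. For $K<4$, bound it by one. $\square$

**Lemma 4.** *Let $\beta^{R}(\kappa)=(\Sigma+\kappa I)^{-1}X'Y$. Then*

$$\mathbb E\|X\check\beta(\kappa)-X\beta^R(\kappa)\|^2\le\eta\,(B_\kappa+\sigma^2d),$$

*with $\eta=C_0(1/K+16^{-d})$ for scheme (A) if $d\ge12$ and $\operatorname{df}(\kappa)\le d/12$, and with $\eta=C_0^m/K$ for scheme (B) if $\log\det(I+\Sigma/\kappa)\le m$.*

*Proof for scheme (A).* By the singular value decomposition we may assume $X=\Sigma^{1/2}$. Put $h_i=\lambda_i/(\lambda_i+\kappa)$. Let $S$ be a random set that contains each $i$ independently with probability $h_i$. Then

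$$\mathbb P(|S|\le d/2)\ge5/6,\qquad \mathbb P(|S|\ge k)\le\{e\operatorname{df}(\kappa)/k\}^k. \tag{8}$$

Let $\phi_S$ consist of the rows in $S$. For $|S|\le d$ put $M_S=\det(\phi_S\phi_S')/d^{\underline{|S|}}$, and put $M_S=0$ otherwise. We have $\mathbb E(\kappa/Z)^k=1/d^{\underline k}$ for $k\le d$. After dividing the weight by the constant $\det(I+\Sigma/\kappa)$, the Cauchy–Binet formula gives

$$w=\mathbb E_SM_S .$$

We first bound the moments of $w$. For $|S|=j\le d$, $M_S$ is a product of independent variables $\chi^2_{d-l}/(d-l)$, $0\le l<j$. Hence $\mathbb Ew=\mathbb P(|S|\le d)$. For sets $S,S'$ of size at most $d$, conditioning on their $j$ common rows gives

$$\mathbb EM_SM_{S'}=\mathbb EM_{S\cap S'}^2=\frac{(d+1)(d+2)}{(d-j+1)(d-j+2)} .$$

This is at most 4 for $j\le d/2$, and always at most $(d+2)^2$. By (8), $\mathbb Ew^2\le4+(d+2)^2(e/6)^{d/2}\le C_0$. For $|S|=j\le d/2$ we also have

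$$\mathbb EM_S^{-2}=\prod_{l<j}\frac{(d-l)^2}{(d-l-2)(d-l-4)}\le C_0 .$$

Keeping only these sets and applying Jensen's inequality gives $\mathbb Ew^{-2}\le C_0$.

Next write $X\tilde\beta=(I-Q)Y$. The matrix $Q$ is a convex mixture of the matrices $(I+X\phi\phi'X'/z)^{-1}$. So $0\preceq Q\preceq I$, and $I-Q$ has rank at most $d$. Cramer's rule gives

$$wQ_{ii}=(1-h_i)\,\mathbb E_SM_{S\setminus\{i\}}. \tag{9}$$

The calculation above bounds the second moment of the right side by $C_0(1-h_i)^2$. Therefore, by the Cauchy–Schwarz inequality,

$$\mathbb E(1+w^2)Q_{ii}=\mathbb E(w^{-1}+w)\,wQ_{ii}\le C_0(1-h_i).$$

Changing the signs of single rows shows that $\mathbb E(1+w^2)Q$ and $\bar Q=\mathbb E[wQ]/\mathbb Ew$ are diagonal. Use $Q^2\preceq Q$ for the signal and $\|I-Q\|_F^2\le d$ for the noise, and the same bounds for $\bar Q$. This gives

$$\mathbb E(1+w^2)\|(Q-\bar Q)Y\|^2\le C_0(B_\kappa+\sigma^2d).$$

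Lemma 3, applied conditionally on $Y$ with weights $w/\mathbb Ew$, now bounds $\mathbb E\|X\check\beta-(I-\bar Q)Y\|^2$ by $C_0(B_\kappa+\sigma^2d)/K$.

It remains to compare $\bar Q$ with ridge regression. By (8) and (9),

$$0\le\bar Q_{ii}-(1-h_i)=h_i(1-h_i)\frac{\mathbb P(|S\setminus\{i\}|=d)}{\mathbb P(|S|\le d)}\le2\cdot4^{-d}h_i(1-h_i).$$

Hence $\mathbb E\|(I-\bar Q)Y-X\beta^R\|^2\le4\cdot16^{-d}(B_\kappa+\sigma^2d)$.

*Proof for scheme (B).* Reweighting by $w$ turns the law of $\phi e_1$ into $\mathcal N(0,(I+\Sigma/\kappa)^{-1})$. So, given $Y$, we have $\mathbb E[w\tilde\beta]/\mathbb Ew=\beta^R(\kappa)$. Also $w\le1$ and $\mathbb Ew=\det(I+\Sigma/\kappa)^{-1/2}\ge e^{-m/2}$.

Since $1+\operatorname{trace}(\Sigma)/\kappa\le e^m$, the Gaussian fourth moment formula gives

$$\mathbb E\|X\tilde\beta\|^2\le\frac{3\operatorname{trace}(\Sigma)}{\kappa^2}\Big(\sum_i\lambda_i^2\beta_i^2+\sigma^2\operatorname{trace}(\Sigma)\Big)\le3e^{3m}(B_\kappa+\sigma^2).$$

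By Jensen's inequality, $\mathbb E\|X\beta^R\|^2$ is at most $e^{m/2}$ times this. Apply Lemma 3 with $M=e^m$. $\square$

**Lemma 5.** *The expansion (2) holds with $\sum_jc_j=1$ and $\sum_j|c_j|\le(8e)^N$. For $\lambda\ge0$,*

$$\psi(\lambda)^2\le\min(1,\kappa'/\lambda)^q,\qquad|1-\psi(\lambda)|\le\min(2,q\lambda/\kappa').$$

*Proof.* Let $\psi_l$ be the $l$-th factor in (2). Put $A_l=\Theta_l'(0)\in[m,2m]/\sqrt\kappa$ and $F_l(z)=\prod_{k\in G_l}(a_k+z)/(a_k-z)$. Since $e^{i\Theta_l(u)}=F_l(iu)$,

$$\psi_l(-z^2)=\frac{F_l(z)-F_l(-z)}{2A_lz}.$$

Thus $\psi_l$ is rational, vanishes at infinity, and has simple poles at $-\kappa_j$ for $j\in G_l$. This proves (2), and $\sum_jc_j=\psi(0)=1$.

For $j\in G_l$, the coefficient of $\kappa_j/(\lambda+\kappa_j)$ in $\psi_l$ is

$$\frac2{a_jA_l}\prod_{k\in G_l\setminus\{j\}}\frac{a_k+a_j}{a_k-a_j},$$

and $a_jA_l\ge2$. For $l'\ne l$ we have $|\psi_{l'}(-\kappa_j)|\le|F_{l'}(a_j)|$. Hence

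$$|c_j|\le\prod_{k\ne j}\frac{a_k+a_j}{|a_k-a_j|}\le\frac{(4N)^{N-1}}{(j-1)!\,(N-j)!}.$$

The sum over $j$ is at most $(8N)^{N-1}/(N-1)!\le(8e)^N$.

Finally, $0\le\Theta_l(u)\le A_lu$ gives $|\psi_l(\lambda)|\le\min(1,\sqrt{\kappa'/\lambda})$. The cubic Taylor bounds for $\sin$ and $\arctan$ give

$$|1-\psi_l(\lambda)|\le A_l^2\lambda/6+\lambda/(3\kappa)\le\lambda/\kappa'.$$

Multiplying the $q$ factors completes the proof. $\square$

*Proof of Theorem 3.* The estimator $\bar\beta=\sum_jc_j\beta^R(\kappa_j)$ has

$$\operatorname{MSE}(\bar\beta)=\sum_i\beta_i^2\lambda_i\psi(\lambda_i)^2+\sigma^2\sum_i\{1-\psi(\lambda_i)\}^2 .$$

By Lemma 5, this is bounded by the first two terms of (3). Since $\kappa\le\kappa_j\le4\kappa$, each $\kappa_j$ satisfies the hypothesis of Lemma 4, and $B_{\kappa_j}\le4B_\kappa$. The triangle inequality in $L^2$ gives

$$\mathbb E\|X\hat\beta-X\bar\beta\|^2\le4(8e)^{2qm}\eta\,(B_\kappa+\sigma^2d).$$

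Take $C$ large enough in terms of $q$. In case (A), the condition $d\ge Cm$ then lets $8^{-d}$ absorb the factor in front of $16^{-d}$. This proves (3). $\square$

### Theorem 4

*Proof of the upper bound.* For every design in $\mathcal D_\alpha$,

$$\operatorname{df}(\kappa)\le\log\det(I+\Sigma/\kappa)\lesssim\kappa^{-1/\alpha}. \tag{10}$$

For $\alpha=1$, use $\log(1+x)\le x$. For $\alpha>1$, compare the sum with $\int_0^\infty\log(1+x^{-\alpha}/\kappa)\,dx$.

Take $q=\lceil1+2s\rceil$, let $C$ be the constant of Theorem 3, and set

$$m=\max\{1,\lfloor L/(2\log C)\rfloor\},\qquad\kappa=C_1(d+m)^{-\alpha}.$$

Then $m\asymp L$ and $C^m\le Ce^{L/2}$. If $C_1$ is large enough, (10) gives condition (A) when $d\ge Cm$ and condition (B) otherwise. Since $B_\kappa\le\kappa$, (3) yields

$$\operatorname{MSE}\lesssim(\kappa/m^2)^{1+2s}+\kappa e^{L/2}/K+\kappa\,2^{-d}\,1_{\{d\ge Cm\}} .$$

The first term has the order of the second term in (4), and the third is bounded by a multiple of the first. If $K\le d^{2\alpha s}$, then $L\asymp1$ and the middle term is of order $1/(Kd^\alpha)$. Otherwise $1/K\lesssim d^{-2\alpha s}e^{-L}$. Because $d+m\le2md$, the middle term is then also bounded by a multiple of the first.

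*Proof of the lower bound.* Put $m=\lceil L\rceil$, $r=109(2d+m)$ and $\rho=(6r)^{-\alpha}$. Take a diagonal design with the following coordinates:

- The first has $\lambda_1=1/2$ and $\beta_1=2^{-s-1}$.
- Two further sets $I_0$ and $B$, each of size $r$, have $\lambda_i=\rho$ and $\beta_i=0$.
- A set $J$ of size $m+1$ has eigenvalues $x_j=\rho(2j-1)^2/(2m+1)^2$ and coefficients $x_j^s/\{2(2j-1)\}$, for $j=1,\dots,m+1$.

There are at most $3r$ coordinates, so the design lies in $\mathcal D_\alpha$. The signal has smoothness $s$.

*Step 1: polynomial filters.* Every polynomial $f$ of degree at most $m$ satisfies $f(0)=\sum_j\ell_jf(x_j)$, with the Lagrange weights $\ell_j=\prod_{k\ne j}(1-x_j/x_k)^{-1}$. Extending the product to all $k\ge1$ increases its absolute value. Differentiating the product formula for $\cos(\pi u/2)$ at $u=2j-1$ then gives $|\ell_j|\le4/\{\pi(2j-1)\}$.

If $f(0)=1$, the Cauchy–Schwarz inequality yields

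$$1\le\sum_j\frac{x_j^{1+2s}f(x_j)^2}{4(2j-1)^2}\cdot\frac{64}{\pi^2}\sum_jx_j^{-1-2s}.$$

The minimum of the first factor over such $f$ is $\operatorname{CG}^J_m$. The second factor is at most $8x_1^{-1-2s}$. Hence

$$\operatorname{CG}^J_m\ge\tfrac18\big\{\rho/(2m+1)^2\big\}^{1+2s}. \tag{11}$$

*Step 2: a smaller surrogate.* The large first coordinate hides the signal on $J$, which lets us improve on Theorem 1. Let $a$ be a unit vector supported on $J$ and orthogonal to $\mathcal K^J_m$. Put

$$\tau_j=1-\lambda_j/\rho\in[0,1]\quad(j\in J),\qquad t_k=\sum_{j\in J}a_jb_j\tau_j^k .$$

Then $t_k=0$ for $k<m$, and $|t_k|\le\rho^{1+s}$ for all $k$.

Let $P=I-R(\rho)$ and $M=m+d$. The resolvent identity gives $R(\lambda_j)=R(\rho)+\tau_jPR(\lambda_j)$, and also

$$R(\rho)=\{I+(\lambda_1/\rho-1)P\}R(\lambda_1).$$

Iterating the first relation $M$ times, we obtain

$$\sum_ja_jb_jR(\lambda_j)\xi=\sum_{k=m}^{M-1}t_kP^k\{I+(\lambda_1/\rho-1)P\}R(\lambda_1)\xi+P^M\sum_ja_j\tau_j^Mb_jR(\lambda_j)\xi .$$

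Let $U_k=(r^{\underline k})^{-1}\sum_ST_S$, summed over the subsets of $I_0$ of size $k$. By (5), $\mathbb E_{A,\xi}U_k=P^k$. Consequently

$$u=\sum_{k=m}^{M-1}\frac{t_k}{b_1}\{U_k+(\lambda_1/\rho-1)U_{k+1}\}g_1+U_M\sum_ja_j\tau_j^Mg_j$$

is a surrogate for $a$ that does not involve the rows in $B$. Lemma 2 applies for every $k\le M$ and gives

$$(\mathbb E\|u\|^2)^{1/2}\lesssim\sqrt d\;3^{-m}(\rho^s+3^{-d})\lesssim\sqrt d\;3^{-m}d^{-\alpha s}.$$

Thus Lemma 1(ii) holds with $\Gamma K\lesssim9^{-m}Kd^{-2\alpha s}\le1$. Together with (11), this proves the lower bound by the second term of (4).

*Step 3: the first term.* Apply Lemma 1(i) with $a=e_1$ and $u=g_1$. This gives $(\mathbb E\hat\beta_1)^2\le KV/\rho$. Either $\mathbb E\hat\beta_1\le\beta_1/2$, so that $\operatorname{MSE}\ge\beta_1^2/8$, or $V\ge\rho\beta_1^2/(4K)$. In both cases $\operatorname{MSE}\gtrsim\rho/K$.

If $L\le d$, then $\rho\asymp d^{-\alpha}$ and the proof is complete. If $L>d$, then $K\ge e^L/4$ shows that the first term of (4) is bounded by a multiple of the second. $\square$

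### Corollaries 1 and 2

*Proof of Corollary 1.* Put $\sigma_*=\sigma^{2\alpha/(\alpha+1)}$ and $d_*=\lceil\sigma^{-2/(\alpha+1)}\rceil$.

The class contains the noiseless case, so Theorem 4 gives the second term as a lower bound. For the first term, take $d_*$ eigenvalues equal to $d_*^{-\alpha}$ and $\beta_i=\pm d_*^{-1/2}$. The observations are then independent with means $\pm d_*^{-(\alpha+1)/2}$, which are at most $\sigma$ in absolute value. Assouad's lemma (Tsybakov, 2009) gives an error of order at least $d_*^{-\alpha}\asymp\sigma_*$ for every estimator.

For the upper bound, use only the first $d'=\min(d,d_*)$ columns of each projection. Take $q=1$, choose $m$ as in the proof of Theorem 4, and set

$$\kappa=\max\{C_1(d'+m)^{-\alpha},\,m^2\sigma_*\}.$$

One of (A) and (B) holds, and $\delta\lesssim m^{-2}$. By (10), $\sigma^2\operatorname{df}(\kappa')\lesssim\sigma_*$, and also $\sigma^2d'\le2\sigma_*$. So (3) gives $\operatorname{MSE}\lesssim\kappa'+\sigma_*$. This has the stated order, because $(d'+m)^{-\alpha}\le\sigma_*$ whenever $d'<d$. $\square$

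*Proof of Corollary 2.* Put $x=Kd^{-2\alpha s}$ and $\zeta_2=\alpha(1+2s)/(\nu+2\alpha s)$.

If $x\le1$, then $\mathcal R\asymp1/(Kd^\alpha)$. Minimizing this subject to $1\le K\le d^{2\alpha s}$ and $Kd^\nu\le\mathcal B$ is a linear program in $(\log K,\log d)$. Its optimum lies at $K=1$, with value $\mathcal B^{-\alpha/\nu}$, or at $K=d^{2\alpha s}$, with value $\mathcal B^{-\zeta_2}$. Rounding to integers changes only the constants.

If $x>1$, then $x\,d^{\nu+2\alpha s}\le\mathcal B$, and (4) gives

$$\mathcal R\gtrsim\frac{d^{-\alpha(1+2s)}}{L^{(\alpha+2)(1+2s)}}\ge\frac{(x/\mathcal B)^{\zeta_2}}{\{\log(e+x)\}^{(\alpha+2)(1+2s)}}\gtrsim\mathcal B^{-\zeta_2}.$$

Finally, $\zeta_2>\alpha/\nu$ holds exactly when $s>0$ and $\nu>\alpha$. $\square$
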